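# Tight Worst-Case Lower Bounds for Robust Control with Affine Feedback Policies

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimizing over affine disturbance feedback policies for a constrained linear system with horizon $N$ leads to a program of size $O(N^2)$, whose interior-point steps cost $O(N^3)$ operations. Without disturbances both figures are $O(N)$. We prove matching worst-case lower bounds for one stable, time-invariant plant with a scalar disturbance and polytopic constraints. Every controller that is safe wherever the affine problem is feasible needs $\Omega(N^2)$ exact arithmetic operations to find its first input, whatever its policy class and off-line computation. For polynomial policies of fixed degree $r$ the bound is $\Omega(N^{r+1})$. The affine problem for this plant also contains every dense system of linear equations over the unit box with coefficients $0,\pm1$ and about $N/2$ unknowns. At a suitable state, every convex formulation of the feasible nominal inputs therefore needs $\Omega(N^3)$ operations per sparse Gaussian elimination. These results are unconditional and concern exact feasibility. With time-varying constraints, the cubic bound persists at inverse polynomial accuracy, as does a nearly quadratic time bound under the strong exponential time hypothesis.

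**Keywords** Constrained control · robust optimization · predictive control · lower bounds · extended formulations · treewidth

## 1 Introduction

*Robust predictive control and its cost*

This paper is concerned with the work needed to control a system

$$x_{i+1}=Ax_i+Bu_i+Ed_i,\qquad \|d_i\|_\infty\le 1, \tag{1}$$

so that $(x_i,u_i)$ stays in a polytope $\mathcal Z$ for all disturbances. A standard method is to optimize, over a horizon of $N$ stages, among the affine policies [3, 10]

$$u_i=v_i+\sum_{j<i}U_{i,j}d_j. \tag{2}$$

Goulart, Kerrigan and Ralph [11] split this problem into a nominal control problem and $O(N)$ coupled perturbation problems, one for each disturbance impulse. Their formulation has size $O(N^2)$, and an interior-point step costs $O(N^3)$. They asked whether more structure could be exploited, either by better factorizations or by restricting the policy.

The benchmark is the undisturbed problem, whose size and cost per step are $O(N)$ [20], and whose feasibility can be tested to high accuracy in nearly linear time [6]. Tube methods [18, 24] have size $O(N)$, but use different policy classes. For Euclidean disturbance bounds, Leeman et al. [15] give a locally convergent method with $O(N^2)$ work per iteration, which has been parallelized in [8]. One may therefore hope that some reformulation, or some other policy class, offers the feasible region of (2) at the nominal cost. We show that in general none does.

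*Lower bounds in the horizon*

We construct a single stable plant with a scalar disturbance, compact constraints containing the origin in their interior, and an invariant terminal set. For this plant we prove the following worst-case statements about exact feasibility.

1. Any safe method whose domain includes that of the affine policies needs size $\Omega(N^2)$ and $\Omega(N^2)$ arithmetic operations. Here size refers to a description by linear or quadratic constraints, convex or not. For policies of fixed degree $r$ the exponent is $r+1$ (Theorem 1).
2. The exponent $r+1$ is also necessary on multitape Turing machines, for states with only $O(N)$ bits (Theorem 2).
3. Arbitrary dense matrices with entries $0,\pm1$ and order about $N/2$ occur among the constraints on the nominal inputs $v_i$ (Theorem 3). Hence no convex formulation of these constraints can be factored by sparse elimination in $o(N^3)$ operations (Theorem 4).

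No complexity hypothesis is needed for these results. Theorem 5 treats inverse polynomial accuracy and time-varying constraints. There the cubic bound remains unconditional, while the time bound assumes the strong exponential time hypothesis (SETH).

*Related work*

Earlier hardness results for constrained linear control include reductions from open problems on linear recurrences [9] and the undecidability of stability for predictive controllers [17]. Limits of treewidth-based methods in general optimization are studied in [7]. None of these determines how the cost of (2) grows with $N$.

Several of our tools are borrowed. Short linear systems with exponentially complicated planar projections are classical [1]. Points on a parabola are used in [19] to keep convex combinations from mixing configurations. Letting a universal quantifier choose one piece of a long path goes back to [23]. We simulate machines as in [22] and count connected components as in [2]. Our separator argument is a convex, approximate counterpart of the cut bounds for linear codes in [14], and the link between separators and elimination cost appears in [16].

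*Contents*

Section 2 defines the problem and the measures of cost. Section 3 constructs the plant. Section 4 treats safe controllers, Section 5 interior-point steps, and Section 6 finite accuracy. Section 7 concludes, and three lemmas are proved in the appendices.

*Notation:* A prime denotes transposition, $\mathbf 1$ is a vector of ones, $e_k$ is a unit vector, and $(\cdot)_+$ is the componentwise positive part. For a relation $\mathcal R$, an $\mathcal R$-path of length $T$ is a sequence $p_0,\dots,p_T$ with $(p_t,p_{t+1})\in\mathcal R$.

## 2 Problem Statement

A *plant* consists of (1), the set $\mathcal Z$ and a terminal set $X_f$. Throughout, $d_i$ is scalar. We call the plant *regular* if:

- its data are rational and $A$ is Schur stable;
- $\mathcal Z$ and $X_f$ are compact polytopes with the origin in their interiors;
- $X_f\times\{0\}\subseteq\mathcal Z$ and $AX_f+E[-1,1]\subseteq X_f$.

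### 2.1 Policies and Safe Inputs

A policy specifies each $u_i$ as a function of $d_0,\dots,d_{i-1}$. It is *admissible* at $x=x_0$ if $(x_i,u_i)\in\mathcal Z$ for $i<N$ and $x_N\in X_f$, for all disturbances. Let $X_N^r$ be the set of states with an admissible polynomial policy of degree at most $r$; see [4] for such policies. Thus $X_N^1$ is the feasible set of [11]. Let $V_N(x)$ be the set of nominal sequences $(v_0,\dots,v_{N-1})$ of the admissible affine policies at $x$.

Let $X_\infty$ be the set of states from which some policy, of any kind, satisfies $(x_i,u_i)\in\mathcal Z$ for all time and all disturbances. An input is *safe* at $x$ if it is the first input of such a policy.

For a regular plant, an admissible policy can be continued by $u=0$. Hence $X_N^r\subseteq X_\infty$, and the receding horizon law of [11] returns a safe input everywhere on $X_N^1$. We study all sets $S$ with

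$$X_N^r\subseteq S\subseteq X_\infty, \tag{3}$$

and all controllers that return a safe input on $X_N^r$. No optimality is required of these controllers.

### 2.2 Measures of Cost

A *description of size $k$* of $S$ is a system of at most $k$ polynomial equations and inequalities of degree at most two, in $x$ and at most $k$ auxiliary variables, whose projection onto $x$ is $S$. This covers linear, second-order cone, binary and complementarity constraints. It also covers matrix inequalities, if their entries are counted.

An *algebraic computation tree* [2] performs arithmetic operations, square roots and sign tests on real numbers. Its depth is its worst-case operation count. The tree and its constants may depend on $N$, so off-line computation and storage are free.

A *convex formulation* of a set $V$ is a finite system of constraints whose variables include the coordinates of $V$ and whose feasible set projects onto $V$. Each constraint is either a scalar linear equation or inequality, called a *row*, or restricts a group of variables to an arbitrary convex set.

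The *graph* of the formulation has a vertex for each variable and each row. A row is adjacent to its variables, and the variables of a group are mutually adjacent. This is the sparsity pattern of the interior-point Newton matrix, with a dense barrier block for each group.

Eliminating a vertex joins its remaining neighbours and costs the square of their number. The *elimination cost* is the least total cost over all orderings. This is the usual symbolic count for sparse symmetric factorization, in which no cancellation is assumed.

## 3 A Programmable Plant

The plant will read a program from two coordinates of its initial state. Its constraint set is the convex hull of finitely many instructions, so we must first prevent the controller from mixing them.

### 3.1 Codes

Let $\Sigma$ be a finite alphabet, and give its letters distinct labels $\alpha_\sigma\in\{2,4,\dots,2|\Sigma|\}$. Put $\Lambda:=2|\Sigma|+1$, let $K\ge3\Lambda$ be a power of two, and let $\mathcal K:=[-\Lambda,\Lambda]\times[-\Lambda^2,\Lambda^2]$. For $c=(a,b)$ define

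$$\gamma(c):=b-a^2,\qquad \Phi_\sigma(c):=\Big(\alpha_\sigma+\frac aK,\ \alpha_\sigma^2+\frac{2\alpha_\sigma a}{K}+\frac b{K^2}\Big).$$

Then $\gamma(\Phi_\sigma c)=\gamma(c)/K^2$. The *code* of a word $\sigma_1\cdots\sigma_t$ is $\Phi_{\sigma_1}\circ\dots\circ\Phi_{\sigma_t}(0)$. It lies in $\mathcal K$, satisfies $\gamma=0$, and has $O(t)$ bits.

The first coordinate of a point of $\Phi_\sigma\mathcal K$ is within $1/3$ of $\alpha_\sigma$. Distinct words therefore have distinct codes, and words of equal length are ordered lexicographically by $a$. Finally, let

$$\Gamma_\sigma:=\{(\Phi_\sigma c,c):c\in\mathcal K\},\qquad \Delta:=\{(a,b):|a|\le b\le\tfrac12\},\qquad \Gamma_\circ:=\Delta\times\Delta .$$

The following lemma is proved in Appendix A.

**Lemma 1** *Let $c_0,c_1,\dots$ be a sequence with $\gamma(c_0)=0$ that is infinite or ends at $0$. Suppose each pair $(c_i,c_{i+1})$ is written as a convex combination of one point from each $\Gamma_\sigma$, $\sigma\in\Sigma\cup\{\circ\}$. Until the sequence first reaches $0$, each combination puts all its weight on one letter of $\Sigma$. If $c_0$ is the code of a word, these letters spell that word.*

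### 3.2 Programs

Let $z$ be a vector of *registers* in a box $\mathcal B$ centred at the origin. An *instruction* is a nonempty rational polytope $I_\sigma\subseteq\mathcal B\times[0,1]\times\mathcal B$, and a *program* is a word $\sigma_0\cdots\sigma_{t-1}$ of instructions. An *execution* from $z_0$ is a sequence of functions $z_{i+1}(\omega_1,\dots,\omega_i)$ such that

$$(z_i,\omega_i,z_{i+1})\in I_{\sigma_i},\qquad 0\le i<t,$$

for $\omega_0=\frac12$ and all $\omega_1,\omega_2,\ldots\in[0,1]$.

Given finitely many instructions, define a plant by

$$x=(c,z,d^-),\qquad u=(c^+,z^+),\qquad x^+=(u,d).$$

Let $X_f:=\Delta\times\mathcal B\times[-1,1]$. Let $\mathcal Z$ be the convex hull of $X_f\times(\Delta\times\mathcal B)$ and the sets

$$\big\{(x,u):(c,c^+)\in\Gamma_\sigma,\ \big(z,\tfrac{1+d^-}2,z^+\big)\in I_\sigma\big\}.$$

Here $A=0$. Moving the origin of both $c$ and $c^+$ to $(0,\frac14)$ leaves the dynamics unchanged and makes the plant regular. We keep the unshifted coordinates below and write $\omega_i=(1+d_{i-1})/2$.

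**Lemma 2** *Let $x=(c_0,z_0,0)$, where $c_0$ is the code of a program of length $t\le N$. Every policy that satisfies the constraints for all time from $x$ generates an execution of the program. Conversely, every execution by polynomials of degree at most $r$ is generated by an admissible policy of degree at most $r$.*

*Proof* The first claim follows by applying Lemma 1 along each disturbance sequence. For the second, let $c_i$ be the code of the part of the program that remains at time $i$. Then $c_t=0\in\Delta$, so $x_t\in X_f$, and a constant input keeps the state there. ∎

### 3.3 Checking Long Paths over a Short Horizon

Let $\mathcal R$ be a relation given by a rational polytope. We use a register $\kappa=(h,y,g)$, consisting of a scalar weight, a current point and a goal. We also use an accumulator $\bar\kappa$ of the same dimension, a proposed point $q$ and a scalar $s$.

The next value of $q$ is free in every instruction. Other registers are unchanged unless mentioned. The basic instructions are:

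- $\mathsf{free}(J)$: the coordinates in $J$ take arbitrary new values.
- $\mathsf{fork}$: the convex hull of the two polytopes defined, for $\omega=0$ and $\omega=1$, by $\bar\kappa^+=\bar\kappa+\omega(h,y,q)$ and $y^+=q$.
- $\mathsf{swap}$: require $y=g$, and set $\kappa^+=\bar\kappa$ and $\bar\kappa^+=0$.
- $\mathsf{step}$: require $0\le h\le1$ and $(y,y^+)\in h\mathcal R$.

The last constraint is polyhedral, since it says that $(h,y,y^+)\in\operatorname{conv}(\{0\}\cup(\{1\}\times\mathcal R))$. For $L\ge 2$, consider the following program of length $(r+1)(L+1)$:

$$P_{r,L}:=(\mathsf{fork}^L\,\mathsf{swap})^r\ \mathsf{step}^L\,\mathsf{swap}.$$

When $r=1$, the controller cuts a path into $L$ pieces, and each perturbation problem of [11] checks one of them. Causality prevents a nonlinear policy from doing any better.

**Lemma 3** *Suppose $P_{r,L}$ is entered at a time $i\ge1$ with $\kappa=L^{-r}(1,p,\bar p)$ and $\bar\kappa=0$. If it can be executed, there is an $\mathcal R$-path of length $L^{r+1}$ from $p$ to $\bar p$. If there is such a path, it can be executed by polynomials of degree at most $r$.*

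*Proof* We prove the first claim by induction on $r$, allowing any weight $h>0$ in place of $L^{-r}$. For $r=0$, the values of $y/h$ form the path.

Let $r\ge1$. Fix the earlier disturbances, and let $\omega\in\{0,1\}^L$ be those seen by the first $L$ forks. Let $q_k$ be the value of $q$ at the $k$th fork when $\omega=0$, and put $q_0:=hp$. The swap for $\omega=0$ gives $q_L=h\bar p$.

The value $q_k$ is chosen before $\omega_k$ is known. So for $\omega=e_k$ the swap produces $\kappa=(h,q_{k-1},q_k)$ and $\bar\kappa=0$. By induction, a path of length $L^r$ joins $q_{k-1}/h$ to $q_k/h$. Concatenating these $L$ paths proves the claim.

Conversely, let $(p_t)$ be a path, and let $\omega_{j,k}$ be the disturbance seen by fork $k$ of block $j$. For $0\le j\le r$ and $\mathbf k\in\{1,\dots,L\}^j$ put

$$w_{\mathbf k}:=L^{-r}\prod_{i=1}^j\omega_{i,k_i},\qquad t_{\mathbf k}:=\sum_{i=1}^j(k_i-1)L^{r+1-i},$$

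$$h_j:=\sum_{\mathbf k}w_{\mathbf k},\qquad F_j(\tau):=\sum_{\mathbf k}w_{\mathbf k}\,p_{t_{\mathbf k}+\tau}.$$

We maintain $\kappa=(h_j,F_j(0),F_j(L^{r+1-j}))$ after $j$ blocks, which holds for $j=0$. At fork $k$ of block $j+1$, use $q=F_j(kL^{r-j})$. This depends only on earlier blocks. The block ends with $y=g$, and its swap produces the required value of $\kappa$.

Each fork transition is affine in its own disturbance, so it lies in the convex hull for fractional $\omega$ too. In the final block let $y$ run through $F_r(0),\dots,F_r(L)$. The steps are valid because $\mathcal R$ is convex.

All degrees are at most $r$. The weights are nonnegative and sum to at most one, so a box $\mathcal B$ depending only on $\mathcal R$ contains all register values. ∎

### 3.4 The Complete Plant

We use two relations, padded with zeros to a common dimension.

The first, $\mathcal R_1$, has points $(c,\xi,o)$ and uses codes over the alphabet $\{-1,0,1,*\}$. It is the convex hull of four polytopes, one per letter $\sigma$. Each requires $(c,c^+)\in\Gamma_\sigma$, $\xi,\xi^+\in[0,1]$ and $|o|\le1$, together with

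$$\xi^+=\xi,\ \ o^+=\sigma\xi\quad\text{if }\sigma\ne *,\qquad\qquad o^+=0\quad\text{if }\sigma=*. \tag{4}$$

Thus $*$ selects a new value of $\xi$, and the other letters output multiples of it. A point with $c=0$ has no successor. By Lemma 1, a path of length $T$ that starts with $\gamma(c)=0$ and ends with $c=0$ starts at the code of a word of length $T$ and obeys (4) letter by letter.

The second relation simulates a fixed universal multitape Turing machine $\mathcal U$ with logarithmic overhead [12]. It is constructed in Appendix B.

**Lemma 4** *There are a rational polytope $\mathcal R_2$, relating points $(Y,\pi,\rho)$, rational data $H,Y^0,Y^1$ and $f\ge0$, and a constant $C_0$ with the following property. Suppose $\mathcal U$ halts on the bit string $\beta_1\cdots\beta_\ell$ within $T/C_0$ steps. Then some $\mathcal R_2$-path of length $T$ satisfies*

$$Y_0=Y^0+\sum_{i=1}^\ell\frac{2\beta_i+1}{4^i}\,Y^1,\qquad \rho_0=\pi_0'HY_0,\qquad \pi_T=0,\qquad\rho_T=0. \tag{5}$$

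*On every such path $Y_T\ge0$, and $f'Y_T=0$ if and only if $\mathcal U$ accepts.*

Let $\mathcal P$ be the plant whose instructions are all the $\mathsf{free}(J)$, $\mathsf{fork}$, $\mathsf{swap}$, a $\mathsf{step}$ for each relation, and those listed below. Subscripts select components of a register.

- $\mathsf{test}$: the $\mathsf{step}$ for $\mathcal R_1$, with the added requirement $|y_o^+|\le1-h$.
- $\mathsf{digit}_\beta$, for $\beta\in\{0,1\}$: set $s^+=(s+(2\beta+1)y_\pi'HY^1)/4$.
- $\mathsf{check}$: require $y_\rho=s+y_\pi'HY^0$.
- $\mathsf{accept}$: require $f'g_Y=0$.

The box $\mathcal B$ is fixed and large enough for both relations and for $y_\pi'HY^1$. The plant $\mathcal P$ is regular, and does not depend on $N$ or $r$.

## 4 Lower Bounds for Safe Controllers

We use two results of Ben-Or [2]. A subset of $\mathbb R^j$ defined by equations and $k$ inequalities of degree at most two has at most $2\cdot3^{j+k-1}$ connected components. A computation tree that decides a subset of $\mathbb R$ with $C$ components has depth $\Omega(\log C)$.

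**Theorem 1** *Fix $r\ge1$. For the plant $\mathcal P$, as $N\to\infty$:*

*(i) every description of a set $S$ satisfying (3) has size $\Omega(N^{r+1})$;*

*(ii) every algebraic computation tree that decides such a set, or returns a safe input at every $x\in X_N^r$, has depth $\Omega(N^{r+1})$.*

*Proof* Put $L:=\lfloor(N-1)/(r+1)\rfloor-1$ and $T:=L^{r+1}$. Use $\mathcal R_1$ and the program $\mathsf{free}(g_o)\,P_{r,L}$, whose length is at most $N$. For $a\in\mathbb R$, let $x(a)$ be the state with this program, with

$$\kappa=L^{-r}\big(1,\ (a,a^2,1,0),\ (0,0,1,0)\big),$$

and with all other registers zero.

If $x(a)\in X_\infty$, Lemmas 1–3 show that $(a,a^2)$ is the code of a word of length $T$. If $(a,a^2)$ is the code of a word in $\{-1,1\}^T$, they show that $x(a)\in X_N^r$. Hence $\{a:x(a)\in S\}$ is finite and has at least $2^T$ elements.

Substitute $x(a)$ into a description of size $k$, writing $b$ for $a^2$ and adding the equation $b=a^2$. The resulting set has at least $2^T$ components. So $2^T\le2\cdot3^{2k+1}$, which proves (i). The same substitution proves (ii) for trees that decide $S$.

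Now consider a tree that returns safe inputs. At the code of a word in $\{-1,1\}^T$, every safe input sets $g_o$ to $L^{-r}$ times the last letter. That letter alternates when the $2^T$ codes are listed by increasing $a$.

Compose the tree with $a\mapsto x(a)$, and accept if this coordinate of its output is positive. Reject whenever an operation would be undefined, which increases the depth by at most a constant factor. The accepted set has at least $2^{T-1}$ components, so the depth is $\Omega(T)$. ∎

*Remark 1* For $r=1$, the formulation of [11] attains the bound in (i). It also shows that $X_N^1$ has $2^{O(N^2)}$ facets, so point location in fixed dimension [5] decides membership at depth $O(N^2)$. Both of these complexities are therefore $\Theta(N^2)$ for $\mathcal P$.

*Remark 2* The upper set in (3) has no horizon. A safe scheme whose description grows linearly with its own horizon thus needs a horizon of order at least $N^2$ to cover $X_N^1$ for $\mathcal P$.

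The states in the preceding proof have about $N^{r+1}$ bits. The next result shows that the difficulty does not come from reading them.

**Theorem 2** *Fix $r\ge1$ and $\delta>0$, and let $|x|$ be the bit length of a rational state of $\mathcal P$. No deterministic multitape Turing machine performs either of the following tasks, for all $N$ and $x$, in time $O((N+|x|)^{r+1-\delta})$:*

*(i) return a safe input whenever $x\in X_N^r$;*

*(ii) accept whenever $x\in X_N^r$ and reject whenever $x\notin X_\infty$.*

*The hard states have $|x|=O(N)$.*

*Proof* We may assume $\delta<1/4$. By the time hierarchy theorem [12], some language is decidable in time $O(\ell^{r+1})$ but not in time $O(\ell^{r+1-\delta/2})$. Prefix an instance with the description of its decider, obtaining $\beta_1\cdots\beta_\ell$. The machine $\mathcal U$ decides this string in time $O(\ell^{r+1}\log\ell)$. Take a power of two $L=\Theta(\ell\log\ell)$, so that Lemma 4 applies with $T=L^{r+1}$ for large $\ell$.

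Use $\mathcal R_2$ and $\kappa=L^{-r}(1,(Y_0,0,0),0)$, with $Y_0$ as in (5) and the other registers zero. Use the program

$$\mathsf{free}(y_\pi,y_\rho,g_Y)\ \mathsf{digit}_{\beta_\ell}\cdots\mathsf{digit}_{\beta_1}\ \mathsf{check}\ P_{r,L}.$$

Let $N=O(L)$ be its length. The state $x$ has $O(N)$ bits. It can be written down in time $O(L^{1.6})$, since the only costly operation is one integer squaring.

The digits and the check impose $\rho_0=\pi_0'HY_0$, by Horner's rule. By Lemmas 2–4 we have $x\in X_N^r$, and every safe input gives $f'g_Y=0$ exactly when $\mathcal U$ accepts. Since $f,g_Y\ge0$, this can be read off in linear time.

If $\mathsf{accept}$ is inserted before $P_{r,L}$, the resulting state lies in $X_{N+1}^r$ when $\mathcal U$ accepts, and outside $X_\infty$ otherwise. A machine for either task would therefore decide the language in time $O((\ell\log\ell)^{r+1-\delta})$, a contradiction. ∎

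## 5 Lower Bounds for an Interior-Point Step

### 5.1 Dense Matrices in the Robust Control Problem

So far the perturbation problems have only been joined end to end. For an affine policy their responses also add up in the nominal input, and this produces an arbitrary matrix–vector product. Let $\Xi:=\{\xi\in[0,1]^L:\xi_L=1\}$.

**Theorem 3** *Let $L\ge2$, $G\in\{-1,0,1\}^{(L-1)\times L}$ and $N\ge2L+3$. There are states $x_G$ and $\tilde x_G$ of $\mathcal P$, with $O(L^2)$ bits and computable in $O(L^2)$ arithmetic operations, such that:*

*(i) a coordinate projection of $V_N(x_G)$ equals $\{(\xi/L,\ G\xi/(2L)):\xi\in\Xi\}$;*

*(ii) $\tilde x_G\in X_N^1$ if and only if $G\xi=0$ for some $\xi\in\Xi$.*

*Proof* List the columns of $G$ in order, each preceded by $*$, and let $c_G$ be the code of this word of length $L^2$. Put $p:=(c_G,0,0)$ and $\bar p:=(0,1,G_{L-1,L})$.

By Lemma 1, the $\mathcal R_1$-paths of length $L^2$ from $p$ to $\bar p$ correspond exactly to the vectors $\xi\in\Xi$. On such a path, $p_{kL}$ has $\xi$-component $\xi_k$, and $p_{(k-1)L+1+i}$ has $o$-component $G_{ik}\xi_k$ for $1\le i<L$.

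Let $x_G$ carry the program $\mathsf{free}(\emptyset)\,P_{1,L}$ and $\kappa=(1,p,\bar p)/L$, with the other registers zero. Any admissible affine policy generates an execution, by Lemma 2. Fix at $\frac12$ the disturbances not seen by forks. The registers are then affine functions of the remaining vector $\omega\in[0,1]^L$.

At fork $k$, the increment of the last block of $\bar\kappa$ is $0$ if $\omega_k=0$ and is $q$ if $\omega_k=1$. This increment is affine, so $q$ equals its coefficient of $\omega_k$. In particular $q$ is a constant $q_k$.

Let $y_j(\omega)$ be the value of $y$ after $j$ steps. As in Lemma 3, the points $Ly_j(e_k)$ concatenate to a path from $p$ to $\bar p$ with $p_{kL}=Lq_k$. Let $\xi\in\Xi$ correspond to this path. For $\omega=0$ the weight in the step block is zero, so $y_j(0)=0$. Affinity now gives

$$(q_k)_\xi=\frac{\xi_k}L,\qquad (y_{i+1}(\omega))_o=\frac1L\sum_{k=1}^LG_{ik}\xi_k\omega_k. \tag{6}$$

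These register values are coordinates of the inputs, and their nominal values are those at $\omega=\frac12\mathbf 1$. This proves one inclusion in (i). The execution constructed in Lemma 3 realizes (6) for every $\xi\in\Xi$, which proves the other.

For $\tilde x_G$, replace each $\mathsf{step}$ by $\mathsf{test}$. In that block $h=\sum_k\omega_k/L$, so (6) at $\omega=\mathbf 1$ forces $G\xi=0$. Conversely, if $G\xi=0$, the second quantity in (6) equals $-\sum_kG_{ik}\xi_k(1-\omega_k)/L$. Its magnitude is at most $1-h$, so every test is passed. ∎

### 5.2 The Cost of Elimination

The following lemma is proved in Appendix C.

**Lemma 5** *For every $M$ there is a matrix $G_0\in\{0,1\}^{M\times M}$, with at most $90$ ones in each row and column, that has the following property. Suppose a convex formulation has $2M$ distinct variables $(\xi,\eta)$ on which the projection $F$ of its feasible set satisfies*

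$$\{(\xi,G_0\xi):\|\xi\|_\infty\le1\}\subseteq F\subseteq\{(\xi,\eta):\|\eta-G_0\xi\|_\infty\le1\}. \tag{7}$$

*Then its graph has treewidth greater than $M/1000-1$.*

**Theorem 4** *For every large $N$ there is a state $x\in X_N^1$ of $\mathcal P$ such that every convex formulation of $V_N(x)$ has treewidth $\Omega(N)$ and elimination cost $\Omega(N^3)$.*

*Proof* Take $L:=\lfloor(N-3)/2\rfloor$, $M:=L-1$ and $G:=[G_0\ \ 0]$ in Theorem 3(i). Rescaling and shifting individual variables does not change the graph, and puts the projection in the form (7). So the treewidth $w$ is $\Omega(N)$.

Every elimination order fills the graph to a chordal graph, which contains a clique of $w+1$ vertices. When eliminated, these vertices have at least $w,w-1,\dots,0$ remaining neighbours. The cost is at least $w^3/3$. ∎

*Remark 3* The formulation of [11] attains this bound. Eliminate each perturbation problem by cyclic reduction. At level $j$ it has $O(N/2^j)$ pivots with $O(2^j)$ neighbours each, so it costs $O(N^2)$. There are $O(N)$ such problems, and the $O(N)$ remaining vertices cost $O(N^3)$.

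*Remark 4* Theorem 4 allows any number of auxiliary variables and lets the formulation depend on $x$. It requires the whole set $V_N(x)$ to be represented, as is needed to accept arbitrary costs on the nominal inputs. It does not bound iterative linear solvers or methods based on fast matrix multiplication. Theorem 3(ii), however, applies to every exact method.

## 6 Lower Bounds at Finite Accuracy

Codes are sensitive to exponentially small errors. If the constraints may vary with time, the program need not be stored in the state, and polynomial accuracy suffices.

In this section an *instance* has dynamics $x^+=(u,d)$, initial state $0$, and constraints $C_ix_i+D_iu_i\le b_i$ for $i<N$. The dimensions, the number of rows per stage and the magnitudes of the entries are bounded by absolute constants. The entries have $O(\log N)$ bits.

The *$\varepsilon$-relaxation* replaces each $b_i$ by $b_i+\varepsilon\mathbf 1$. Let $V^\varepsilon$ be the set of nominal sequences of its feasible affine policies.

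**Theorem 5** *(i) There is $c_0>0$ such that, for every large $N$, some instance has the following property. With $\varepsilon=c_0N^{-4}$, every convex formulation of every set between $V^0$ and $V^\varepsilon$ has treewidth $\Omega(N)$ and elimination cost $\Omega(N^3)$.*

*(ii) Assume SETH. For every $\delta>0$ there is $\nu$ such that no $O(N^{2-\delta})$-time algorithm distinguishes instances with a feasible affine policy from those whose $N^{-\nu}$-relaxation has no feasible policy of any kind. Entries with $\nu\log N$ bits suffice.*

*Proof* (i) Let $M:=\lfloor(N-1)/94\rfloor$. Use registers $a\in\mathbb R^3$ and $y,s\in\mathbb R$, with all entries in $[-1,1]$. Stage $0$ leaves them unchanged. At stage $k=1,\dots,M$, leave $y^+$ and $s^+$ free and impose

$$a^+=a+\omega_k\phi_k,\qquad \phi_k:=(1,\ k/M,\ k^2/M^2)/M.$$

Hold $a$ and $y$ constant afterwards. Put $\bar a:=\sum_k\phi_k$ and

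$$\tau_j(a):=\frac1{2M^3}+\frac{j^2-1/2}{M^2}a_1-\frac{2j}Ma_2+a_3 .$$

For $a=\sum_k\omega_k\phi_k$,

$$\tau_j(a)=\frac1{M^3}\Big[\frac{1-\omega_j}2+\sum_{k\ne j}\Big((k-j)^2-\frac12\Big)\omega_k\Big]\ \ge\ \frac{\|\omega-e_j\|_1}{2M^3}, \tag{8}$$

and $\tau_j(a)=0$ at $\omega=e_j$. A *reset* is a stage with $s^+=0$. A *read of $j$* is a stage with

$$|s^+-s-y|\le\tau_j(a),\qquad |s^+-s|\le\tau_j(\bar a-a).$$

For each $j$, reset and read $j$, and call the resulting nominal value of $s$ by the name $\xi_j$. For each row $i$ of $G_0$, reset and read every $j$ with $(G_0)_{ij}=1$, and call the resulting nominal value $\eta_i$. At most $94M+1$ stages are used in all. Fill the remaining stages with resets.

Let $\|\xi\|_\infty\le1/(4M^3)$. Choose $y=2\sum_k\xi_k\omega_k$, and let each read of $j$ increase $s$ by $2\xi_j\omega_j$. This policy is feasible by (8), and its nominal values are $(\xi,G_0\xi)$.

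Now take an affine policy for the relaxation, and fix the later $\omega_i$ at $\frac12$. Let $y^*(\omega)$ be the value of $y$ after stage $M$. At each read, $y$ and $a$ are within $O(N\varepsilon)$ of $y^*$ and $\sum_k\omega_k\phi_k$. The increment in a read of $j$ is therefore $y^*(e_j)+O(N\varepsilon)$ at $\omega=e_j$, and $O(N\varepsilon)$ at $\omega=\mathbf 1-e_j$.

The nominal increment is the average of these two values. All reads of $j$ thus agree to within $O(N\varepsilon)$, so $\|\eta-G_0\xi\|_\infty=O(N\varepsilon)$. After scaling by $4M^3$, (7) holds if $c_0$ is small. The conclusion follows as in Theorem 4.

(ii) We use the following consequence of SETH [13, 25]. For each $\delta>0$ there is $C$ such that no $O(M^{2-\delta/2})$-time algorithm decides whether two lists of $M$ vectors in $\{0,1\}^\ell$, $\ell=\lceil C\log M\rceil$, contain an orthogonal pair with one vector from each list.

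Let $c^k$ be the $\mathcal R_1$-code of the $k$th vector $\alpha^k$ of the first list, and put $p^k:=(c^k,1,0)$. Use registers $h,g,y,s$ in a fixed box. After an idle stage, impose

$$(h,g)^+=(h,g)+\omega_k(1,p^k)/M,\qquad k=1,\dots,M,$$

and hold $(h,g)$ constant afterwards. For each vector $\beta$ of the second list, append a block of $\ell+2$ stages:

- First set $y^+=g$ and $s^+=0$.
- For $j=1,\dots,\ell$, require $(y,y^+)\in h\mathcal R_1$ and $s^+\le s+\beta_jy_o^+$.
- Finally require $y_c=0$ and $s\ge h$.

The horizon is $N=O(M\ell)$.

Suppose there is no orthogonal pair. Let $(p^k_j)$ be the path that decodes $\alpha^k$. After step $j$ of a block, take

$$y=\frac1M\sum_k\omega_kp_j^k,\qquad s=\frac1M\sum_k\omega_k\min\Big\{1,\sum_{i\le j}\alpha_i^k\beta_i\Big\}.$$

This is a feasible affine policy.

Suppose instead that $\alpha^k$ is orthogonal to $\beta$, and take $\omega=e_k$. The block for $\beta$ is a linear system in the values of $y$ and $s$, with parameters $(h,g)=(1,p^k)/M$. By Lemma 1 it forces $s\le0<h$ at its end, so it is infeasible.

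After clearing the fixed denominators, this system has $O(\ell)$ rows, each with $O(1)$ bounded integer coefficients. Its right-hand sides have a common denominator of size $M2^{O(\ell)}$. By Cramer's rule and Hadamard's inequality, it has an integer Farkas certificate of $1$-norm $2^{O(\ell)}$. It therefore stays infeasible under right-hand side changes of size $2^{-O(\ell)}/M$.

The relaxation changes these right-hand sides by $O(N\varepsilon)$, including the drift of $(h,g)$. So no policy is feasible for $\varepsilon=N^{-\nu}$, with $\nu$ large enough in terms of $C$. Since $N^{2-\delta}=O(M^{2-\delta/2})$, the result follows. ∎

## 7 Conclusions and Future Work

For one regular plant, the quadratic size and cubic elimination cost of the formulation in [11] are optimal up to constant factors. The quadratic bound applies to every safe method that covers the domain of the affine policies. In the worst case, a cheaper exact scheme must give up some of that domain.

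The plant is artificial, and its dimension is fixed but large. It would be useful to know the least dimension in which the bounds hold. Our results at inverse polynomial accuracy use time-varying constraints, and the time bound there is conditional. Nothing here excludes linear-time methods at a fixed tolerance. We have also not determined the best elimination cost for tolerances between a constant and $N^{-4}$.

## A Rigidity of Codes (Proof of Lemma 1)

Write $(c,c^+)=\sum_\sigma\theta_\sigma(c_\sigma,c_\sigma^+)$ with $(c_\sigma,c_\sigma^+)\in\Gamma_\sigma$. We claim that if $\gamma(c)\le0$ and $c\ne0$, then

$$\gamma(c^+)\le K^2\gamma(c), \tag{9}$$

with strict inequality unless $\theta_\sigma=1$ for some $\sigma\in\Sigma$.

Order $\Sigma\cup\{\circ\}$ arbitrarily. Put $\mu:=\sum_{\sigma<\tau}\theta_\sigma\theta_\tau$ and $\chi:=\sum_{\sigma\in\Sigma}\theta_\sigma\gamma(c_\sigma^+)$. The variance identity gives

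$$\gamma(c)=\sum_\sigma\theta_\sigma\gamma(c_\sigma)+\sum_{\sigma<\tau}\theta_\sigma\theta_\tau(a_\sigma-a_\tau)^2,$$

and likewise for $c^+$. For $\sigma\ne\tau$ we have $|a_\sigma-a_\tau|\ge1$ and $|a_\sigma^+-a_\tau^+|\le2\Lambda$. On $\Delta$ we have $0\le\gamma\le\frac12$, and $\gamma$ vanishes only at $0$. Hence

$$K^2\gamma(c)\ge\chi+K^2\theta_\circ\gamma(c_\circ)+K^2\mu,\qquad \gamma(c^+)\le\chi+\tfrac12\theta_\circ+4\Lambda^2\mu. \tag{10}$$

Suppose $\theta_\circ\ge\frac12$. Then $\mu\ge(1-\theta_\circ)/2$, while $\chi\ge-2\Lambda^2(1-\theta_\circ)$. Since $K^2\ge9\Lambda^2$ and $\gamma(c)\le0$, the first inequality in (10) forces $\theta_\circ=1$ and $c=0$. This case was excluded.

So $\theta_\circ<\frac12$, and then $\theta_\circ/2\le\mu$. Now (10) yields

$$\gamma(c^+)\le K^2\gamma(c)-(K^2-4\Lambda^2-1)\mu,$$

which proves the claim.

If some $\gamma(c_i)$ were negative, (9) would make all later values negative and geometrically increasing in magnitude. This is impossible for a sequence that ends at $0$. It is also impossible for an infinite sequence, since the sets $\Gamma_\sigma$ are bounded. So, until $0$ is reached, $\gamma(c_i)=0$ and each combination uses one letter.

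The first coordinate of $c_i$ identifies that letter, and $\Phi_\sigma$ is injective. The last assertion follows by induction. ∎

## B A Polyhedral Simulation of a Turing Machine (Proof of Lemma 4)

We first follow [22]. Replace each tape of $\mathcal U$ by two binary stacks, store the control state as a vector of indicator bits, and make the halting states absorbing. Store a stack $\beta_1\beta_2\cdots$ as $s=\sum_i(2\beta_i+1)4^{-i}$.

With $\operatorname{sat}(s):=s_+-(s-1)_+$, the top bit is $\operatorname{sat}(4s-2)$ and the indicator of nonemptiness is $\operatorname{sat}(4s)$. Pushing and popping are affine in $s$ and these bits. A value $v\in[0,1]$ is multiplied by a bit $e$ through $(v+e-1)_+$. One machine step is therefore a fixed composition of layers, each the positive part of an affine map.

Give each layer its own block of coordinates, including copies of the constant $1$ and of the indicator of the rejecting state. Let $H$ map each block to the next, cyclically, so that only one block is nonzero at a time. The iteration

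$$Y_{t+1}=(HY_t)_+ \tag{11}$$

then simulates $\mathcal U$ with constant slowdown, from an initial vector of the form in (5). It stays in a fixed box $\mathcal Y$ in the nonnegative orthant. Let $f$ sum the rejection indicators over the blocks.

It remains to enforce (11) by linear constraints, which we do by duality. Choose a rational $\lambda\in(0,\frac12]$ with $\lambda\|H'\|_{\infty\to\infty}\le\frac14$. Define $\mathcal R_2$ by requiring both points to satisfy $Y\in\mathcal Y$, $0\le\pi\le2\cdot\mathbf 1$ and $0\le\rho\le2\max_{\mathcal Y}\mathbf 1'Y$, together with

$$Y^+\ge HY,\qquad \pi\le\mathbf 1+\lambda H'\pi^+,\qquad \rho=\mathbf 1'Y^++\lambda\rho^+ .$$

Along a path put $\mu_t:=\mathbf 1+\lambda H'\pi_{t+1}-\pi_t\ge0$ and $\psi_t:=\rho_t-\pi_t'HY_t$. Direct substitution gives

$$\psi_t-\lambda\psi_{t+1}=\pi_t'(Y_{t+1}-HY_t)+\mu_t'Y_{t+1}\ge0. \tag{12}$$

Under (5) we have $\psi_0=\psi_T=0$. Summing (12) with weights $\lambda^t$ shows that every term on its right side vanishes. Since $\pi_t+\mu_t\ge\frac12\mathbf 1$, each coordinate of $Y_{t+1}$ is either zero or equal to that of $HY_t$. This is (11).

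Conversely, take the solution of (11) and set $\pi_T=0$ and $\rho_T=0$. Working backwards, let $\pi_t$ equal $\mathbf 1+\lambda H'\pi_{t+1}$ in the coordinates where $HY_t$ is positive, and zero elsewhere. Define $\rho_t$ by its recursion. All bounds hold and the right side of (12) vanishes, so $\psi_0=0$. The path therefore satisfies (5). ∎

## C Separators of Convex Formulations (Proof of Lemma 5)

*The matrix.* Let $G_0$ be the entrywise maximum of $90$ independent random permutation matrices. A given submatrix with at least $M/8$ rows and columns is zero with probability at most $(7/8)^{90M/8}\le e^{-90M/64}<4^{-M}$. There are at most $4^M$ submatrices, so we can fix $G_0$ with no such zero submatrix.

Consider a submatrix with at least $M/4$ rows and columns. Select an entry $(i,j)$ equal to one. Delete all rows with a one in column $j$ and all columns with a one in row $i$. Repeat while at least $M/8$ rows and columns remain. Each round deletes at most $90$ of each. The selected entries therefore form, after reordering, an identity submatrix of order greater than $M/720$.

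*The separator.* Suppose the treewidth $w$ satisfies $w+1\le M/1000$. By [21], the vertices can be partitioned into $W_0,W_1,W_2$ so that $|W_0|\le w+1$, no edge joins $W_1$ to $W_2$, and each of $W_1,W_2$ contains at most $4M/3$ of the $2M$ variables $(\xi,\eta)$.

At least one side contains $M/4$ or more of the $\xi$-variables, and the same holds for the $\eta$-variables. No side contains fewer than $M/4$ of both kinds, since the other side would then contain more than $4M/3$ in total. After renaming the sides, $W_1$ thus contains at least $M/4$ of the $\xi$-variables and $W_2$ at least $M/4$ of the $\eta$-variables.

Among these, choose $\xi_J$ and $\eta_I$ so that $G_0[I,J]$ is an identity matrix of order $t>M/720>|W_0|$.

*Splicing.* Define the *signature* of a feasible point as a vector indexed by $W_0$. For a variable, its entry is the value of that variable. For a row, its entry is the sum of the terms involving variables in $W_1$.

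Suppose two feasible points have the same signature. Take the variables in $W_1$ from the first and all others from the second. Every group, and every row outside $W_0$, sees the same values as in one of the two points. Every row in $W_0$ has the same value as in the second point. So the spliced point is feasible.

For each vertex $\zeta$ of $[-1,1]^t$, use (7) to choose a feasible point with $\xi_J=\zeta$, the other entries of $\xi$ zero, and $\eta=G_0\xi$. By convexity, multilinear interpolation extends this choice continuously to all $\zeta\in[-1,1]^t$.

The signature now defines a continuous map from the boundary of the cube to a space of dimension at most $t-1$. By the Borsuk–Ulam theorem, it agrees at some pair $\pm\zeta$ with $\|\zeta\|_\infty=1$.

Splicing the corresponding points gives a feasible point with $\xi_J=\zeta$, the other entries of $\xi$ zero, and $\eta_I=-\zeta$. Then $\|\eta-G_0\xi\|_\infty\ge2$, which contradicts (7). ∎
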